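# On the Node Complexity of One-Layered Folding Architectures for Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Küchler proved that a first-order folding architecture with one folding layer and one output unit can simulate every deterministic bottom-up tree automaton. For $m$ states, $n$ symbols and maximum rank $k$, his construction uses about $nm^k$ neurons, one per transition.

We determine the optimal exponent. For every fixed $k\ge2$, the worst-case number of neurons is
$$\min(n,m)\cdot m^{k-1+o(1)}.$$
For $k\ge3$ our bounds agree up to a polylogarithmic factor. The upper bound holds for the threshold function and for every sigmoid, on trees of any size and without delay. The lower bound holds for the threshold function and the classical sigmoid, with arbitrary real weights and arbitrary encodings. For binary trees over a fixed alphabet, the number of neurons drops from quadratic to almost linear, and no threshold architecture of any depth has a smaller exponent.

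The construction represents each state by recovery sets of a batch code. Codes over several prime fields are combined so that a single layer can use a state without first decoding it. We also determine, up to logarithmic factors, the node complexity of the two-layered threshold instances.

**Keywords** Folding Architecture, Tree Automata, Node Complexity, Threshold Circuits, Batch Codes.

## 1 Introduction

### 1.1 Motivation

A folding architecture (FA) evaluates a tree by applying the same feedforward network, the *folding part*, at every node. A *transformation part* turns the vector obtained at the root into an output. We say that the FA has type $(r,s)$ if these parts have $r$ and $s$ layers.

The main result of Küchler [13] is that very simple FA simulate all deterministic bottom-up tree automata (DTA). With first-order connections, the types $(2,1)$, $(2,0)$ and $(1,1)$ suffice, whereas type $(1,0)$ does not. All three constructions need about $nm^k$ neurons for a complete automaton. Sizes near $\sqrt{nm^k}$ were obtained with three or four folding layers [7, 13]. To our knowledge, $O(nm^k)$ has remained the best bound for the shallow types when $k\ge2$.

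The hardest case is type $(1,1)$, the tree version of the Elman network. Its only folding layer must look up the transition and also deliver the new state in a form suitable for the next lookup. We show that both tasks together cost hardly more than a single lookup.

### 1.2 Preview

Section 2 fixes the models and Section 3 develops the tools. The constructions follow in Section 4 and the lower bounds in Section 5. Writing $B^*=\min(n,m)\,m^{k-1}$, we obtain the following results.

▷ Type $(1,1)$ simulates every DTA with $B^*m^{o(1)}$ neurons, and with $O(B^*\log^6m)$ neurons if $k\ge3$. This is the main result (Theorem 2).

▷ The types $(1,1)$ and $(2,0)$ need $\Omega(B^*/\log m)$ neurons, even if classical sigmoid units compute with unlimited precision (Theorem 3).

▷ Type $(2,0)$ needs only $O(B^*\log m)$ neurons, and type $(2,1)$ only $O(\sqrt{nm^k\log m})$ (Theorem 1). For $n\le m^k$, the latter bound is nearly optimal among threshold FA of all depths (Theorem 4).

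Section 6 discusses earlier work and the origin of the techniques. Section 7 summarizes the bounds and the remaining gaps.

## 2 Preliminaries

The rank $k\ge2$ is fixed, and $m\ge3$, $n\ge1$. Asymptotic statements refer to $m\to\infty$ and are uniform in $n$. Logarithms have base 2. We write $[C]\in\{0,1\}$ for the truth value of a condition $C$.

A *tree* over $\Sigma=\{0,\dots,n-1\}$ is either the empty tree $nil$ or an expression $a(t_1,\dots,t_k)$, where $a\in\Sigma$ and the $t_i$ are trees. Terms over a ranked alphabet of maximum rank $k$ become trees when missing arguments are filled with $nil$. As in [13], a symbol may have several ranks. Our constructions work on all nonempty trees, and our lower bounds use only terms.

**Definition 1 (DTA)** A DTA $\mathcal A=(\Sigma,Q,F,\delta)$ has states $Q=\{0,\dots,m-1\}$, final states $F\subseteq Q$ and a map $\delta:\Sigma\times Q^k\to Q$. The arguments $\tau=(a,q_1,\dots,q_k)$ of $\delta$ are called *transitions*. We put
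$$\tilde\delta(nil)=0,\qquad \tilde\delta(a(t_1,\dots,t_k))=\delta(a,\tilde\delta(t_1),\dots,\tilde\delta(t_k)).$$
A nonempty tree $t$ is *accepted* if $\tilde\delta(t)\in F$.

This is the maximum-rank form of [13], with void state 0. Completing a partial automaton adds one state.

The transfer functions considered are the *threshold function* $\sigma_t(x)=[x\ge0]$ and the *sigmoids*. A sigmoid is a continuous function with finite limits $\mu^-<\mu^+$ at $-\infty$ and $+\infty$. The *classical sigmoid* is $\sigma_c(x)=1/(1+\exp(-x))$.

**Definition 2 (FA)** A first-order FA of type $(r,s)$ consists of a real vector $c(a)$ for each label $a$, a real vector $\tilde g(nil)$, a folding part $g$ with $r$ layers, and a transformation part with $s$ layers. Every neuron applies the same transfer function to its *activation*, an affine function of the preceding layer. Trees are processed by
$$\tilde g(a(t_1,\dots,t_k))=g\big(c(a),\tilde g(t_1),\dots,\tilde g(t_k)\big).$$
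The transformation part reads $\tilde g(t)$ and ends in one output unit. If $s=0$, a unit of layer $r$ is the output unit.

The FA *simulates* $\mathcal A$ if there is a real number $\theta$ such that the output exceeds $\theta$ exactly on the accepted inputs.

As in [13], the input layer is not counted among the neurons. Our constructions encode labels by unit vectors, as do Theorems 4 and 8 of [13]. Our lower bounds allow any label code.

## 3 Single Neurons and Batch Codes

### 3.1 Threshold and Sigmoid Neurons

Call a Boolean quantity *visible* in a layer if it equals a fixed affine function of that layer's outputs. We use two elementary facts.

1. Negations of visible quantities are visible, and so are disjunctions of mutually exclusive ones. In particular, every condition on a value that is encoded by a unit vector is visible.
2. If $f_1,\dots,f_l$ are visible, one neuron in the next layer computes their conjunction, namely $\sigma_t(f_1+\dots+f_l-l+\frac12)$.

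The following standard lemma (compare [5, 13, 15]) lets us carry out all constructions with threshold neurons.

**Lemma 1 (Sigmoid Transfer)** *Consider a threshold FA in which $\tilde g(nil)$ is a 0/1 vector. Let $\sigma$ be a sigmoid and $\eta>0$. There is a FA with the same layout and transfer function $\sigma$ whose output is within $\eta$ of $\mu^+$ when the original output is 1, and within $\eta$ of $\mu^-$ otherwise.*

**Proof** Only finitely many activations occur. After raising the biases slightly, which changes no output, all activations have absolute value at least $2\gamma$ for some $\gamma>0$. Let $W\ge1$ bound the sum of the absolute weights of each neuron. Put
$$\bar\sigma=\frac{\sigma-\mu^-}{\mu^+-\mu^-},\qquad \epsilon=\min\Big(\frac\gamma W,\frac{\eta}{\mu^+-\mu^-}\Big).$$
Choose $G>0$ such that $|\bar\sigma(Gx)-\sigma_t(x)|\le\epsilon$ for $|x|\ge\gamma$, and replace $\sigma_t(x)$ by $\bar\sigma(Gx)$.

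If each input of a neuron has error at most $\epsilon$, its activation has error at most $\gamma$. Its output therefore has error at most $\epsilon$. By induction, this holds in every layer and at every node of every tree.

Finally, absorb $G$ and the affine map relating $\sigma$ to $\bar\sigma$ into the weights, the biases and the code of $nil$. ■

### 3.2 Batch Codes over a Residue Ring

We need a version of the batch codes of Ishai et al. [12] in which decoding is a short sum modulo one large integer.

**Definition 3 (Batch Code)** A *$B$-batch code for $Q$ modulo $M$*, of *length* $\Lambda$ and *locality* $d$, consists of a set $X$ of $\Lambda$ *cells* and, for each $q\in Q$, a family $\mathcal S_q$ of *recovery sets*. These are subsets of $X$ with at most $d$ elements. Two conditions are required.

**(C1)** For every $u:Q\to\mathbb Z$ there is a function $\hat u:X\to\{0,\dots,M-1\}$ such that
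$$\sum_{x\in S}\hat u(x)\equiv u(q)\pmod M\qquad\text{for all }q\in Q,\ S\in\mathcal S_q.$$

**(C2)** For every sequence $q^{(1)},\dots,q^{(B)}$ in $Q$, with repetitions allowed, there are pairwise disjoint sets $S_j\in\mathcal S_{q^{(j)}}$.

For a prime $p$, a *punctured line at* $x\in\mathbb F_p^v$ is a set $\{x+\xi y:\xi\in\mathbb F_p\setminus\{0\}\}$ with $y\ne0$.

**Lemma 2 (Lines)**

a. *If $f$ is a polynomial over $\mathbb F_p$ of total degree at most $p-2$, its sum over any punctured line at $x$ equals $-f(x)$.*

b. *Given $x_1,\dots,x_B\in\mathbb F_p^v$, one can choose a punctured line at each $x_j$ so that every point lies on at most*
$$L_p=\lfloor v\log p+2Bp^{1-v}\rfloor$$
*of the chosen lines, counted with multiplicity.*

**Proof**

a. The polynomial $\xi\mapsto f(x+\xi y)$ has degree at most $p-2$. Each of the monomials $1,\xi,\dots,\xi^{p-2}$ sums to zero over $\mathbb F_p$. Hence the sum over the whole line vanishes.

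b. Choose the lines one at a time. Give weight $2^l$ to a point that lies on $l$ of the lines chosen so far, and let $\Phi$ be the total weight. Initially $\Phi=p^v$.

The punctured lines at $x_j$ are pairwise disjoint, and there are $(p^v-1)/(p-1)\ge p^{v-1}$ of them. One of them therefore has weight at most $p^{1-v}\Phi$. Choosing it multiplies $\Phi$ by at most $1+p^{1-v}$. At the end,
$$\Phi\le p^v(1+p^{1-v})^B\le p^v\,2^{2Bp^{1-v}}.$$
The weight of each point is at most $\Phi$, which gives the claim. ■

Short lines require small primes, whereas our application requires $M>B$. We therefore use several primes at once.

**Lemma 3 (Existence of Codes)** *There is an absolute constant $P_0$ with the following property. Let $B,v,h$ be positive integers, and put $P=vh$ and $\ell=1+\log B$. Suppose that $h^v\ge m$, $P\ge P_0$ and $P>\log B$. Then there is a $B$-batch code for $Q$ with*
$$B<M\le2PB,\qquad d\le2P\ell,\qquad \Lambda\le\ell\,\big(4PB+(2P)^v\,v\log(2P)\big).$$

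**Proof** By the prime number theorem, the product of the primes in $(P,2P]$ is $\exp((1+o(1))P)$. For $P\ge P_0$ it is at least $2^P>B$. Select distinct primes from this interval until their product $M$ first exceeds $B$. Then $M\le2PB$, and at most $\ell$ primes are selected.

Identify each $q\in Q$ with its vector of $v$ digits in base $h$. For each selected prime $p$ we have $h<p$, so these vectors are distinct points of $\mathbb F_p^v$.

The cells are the triples $(p,z,\kappa)$, where $p$ is a selected prime, $z\in\mathbb F_p^v$ and $1\le\kappa\le L_p$. A member of $\mathcal S_q$ is formed as follows: for every selected $p$, take a punctured line at $q$ in $\mathbb F_p^v$, and for every point $z$ on it take one cell $(p,z,\kappa)$. Thus $d=\sum_p(p-1)$ and $\Lambda=\sum_pp^vL_p$, and both satisfy the stated bounds.

To prove (C2), apply Lemma 2b for each prime. A point is used at most $L_p$ times, so its uses can be given distinct indices $\kappa$.

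To prove (C1), fix $u$. For each selected $p$, interpolation on the grid $\{0,\dots,h-1\}^v$ gives a polynomial $f_p$ over $\mathbb F_p$, of degree less than $h$ in each variable, such that $f_p(q)\equiv-u(q)\pmod p$ for all $q\in Q$. Its total degree is at most $v(h-1)\le P-1\le p-2$.

By the Chinese remainder theorem, define $\hat u(p,z,\kappa)\in\{0,\dots,M-1\}$ to be congruent to $f_p(z)$ modulo $p$ and to 0 modulo every other selected prime.

Let $S\in\mathcal S_q$. Modulo $p$, only the cells belonging to $p$ contribute to $\sum_{x\in S}\hat u(x)$. By Lemma 2a they contribute $-f_p(q)\equiv u(q)$. This holds for every selected prime, and hence modulo $M$. ■

## 4 Implementations of DTA by FA

Put $b=\lceil\log m\rceil$. Let $\beta_1(q),\dots,\beta_b(q)$ be the binary digits of $q$, and let $\beta_0(q)=[q\in F]$. By Lemma 1, every statement in this section holds for each sigmoid once it has been proved for $\sigma_t$.

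### 4.1 Two-Layered Folding Part

With two layers, the facts of Section 3.1 suffice. The saving comes from leaving disjunctions of mutually exclusive neurons to the weights of the following layer.

**Theorem 1** *Every DTA is simulated by*

a. *a FA of type $(2,0)$ with $(b+1)B^*+m+1$ neurons;*

b. *a FA of type $(2,1)$ with $O(\sqrt{nm^k\log m})$ neurons.*

**Proof**

a. The second layer holds the unit vector of the current state $q$ and the output bit $\beta_0(q)$. We encode $nil$ accordingly. Thus each coordinate of the current transition $\tau$ reaches the first layer as a unit vector.

Declare one coordinate *free*: the label if $n>m$, and $q_1$ otherwise. The remaining coordinates have $B^*$ joint values $z$. For each $z$ and $0\le j\le b$, a first-layer neuron $(z,j)$ tests whether the remaining coordinates equal $z$ and $\beta_j(\delta(\tau))=1$. For fixed $z$, the latter is a condition on the free coordinate alone. The test is therefore a conjunction of visible conditions.

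The sum of the neurons $(z,j)$ over $z$ is $\beta_j(\delta(\tau))$. From these visible bits, the second layer computes the new unit vector and the output bit.

b. We keep the digits of the state visible in the second layer. A transition is then determined by $w=\lceil\log n\rceil+kb$ bits visible in the input layer, where $2^w\le2^{k+1}nm^k$. Split them into two groups of $w_1$ and $w_2$ bits. The first layer encodes the value of each group by a unit vector, using $2^{w_1}+2^{w_2}$ conjunctions.

For each value $z$ of the first group and $0\le j\le b$, a second-layer neuron $(z,j)$ tests whether the first group equals $z$ and $\beta_j(\delta(\tau))=1$. For fixed $z$, the latter is a condition on the second group, so one neuron suffices. Summation over $z$ again gives $\beta_j(\delta(\tau))$. The zero vector encodes $nil$, and the output unit reads $\beta_0$.

Let $w_1\ge0$ be maximal with $4^{w_1}(b+1)\le2^w$. Then $2^{w_1}(b+1)$ and $2^{w_2}$ are both at most $2\sqrt{2^w(b+1)}$. ■

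### 4.2 One-Layered Folding Part

#### 4.2.1 Large Alphabets

In Theorem 1a, only the free coordinate has to arrive as a unit vector. If that coordinate is the label, the second folding layer can be dropped.

**Lemma 4** *Every DTA is simulated by a FA of type $(1,1)$ with $(b+1)m^k+1$ neurons.*

**Proof** Use folding neurons $(z,j)$ with $z\in Q^k$ and $0\le j\le b$. The invariant is that, for $j\ge1$, their sum over $z$ is digit $j$ of the state. It holds for $\tilde g(nil)=0$.

Neuron $(z,j)$ tests whether $(q_1,\dots,q_k)=z$ and $\beta_j(\delta(a,z))=1$. This is a conjunction of $kb$ conditions on visible digits and one condition on the label. The invariant is preserved, and the output unit reads the sum for $j=0$. ■

#### 4.2.2 The Batch Code Approach

For small alphabets, the free coordinate has to be a state. Its representation must allow the parent to evaluate arbitrary functions of that state, and the single folding layer must be able to produce it. Recovery sets meet the first demand by (C1) and the second by (C2).

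**Lemma 5 (From Codes to Networks)** *Let $B=nm^{k-1}$. Suppose there is a $B$-batch code for $Q$ modulo $M>B$, of length $\Lambda$ and locality $d$. Then every DTA with $m$ states and $n$ symbols is simulated by a FA of type $(1,1)$ with*
$$2(kd+1)(\Lambda+B)+1$$
*neurons.*

**Proof**

*Step 1: Assigning recovery sets.* Define the *address* of a transition $\tau=(a,q_1,\dots,q_k)$ by
$$\alpha(\tau)=a+n\sum_{i=2}^km^{i-2}q_i\ \in\ Z:=\{0,\dots,B-1\}.$$
The map $\tau\mapsto(q_1,\alpha(\tau))$ is a bijection onto $Q\times Z$.

For each $q\in Q$, apply (C2) to the target states of the $B$ transitions with $q_1=q$. This assigns to every transition a set $S_\tau\in\mathcal S_{\delta(\tau)}$. Distinct transitions with the same first state receive disjoint sets.

Let $I$ be the disjoint union of $X$ and $Z$. Define a set of transitions for each element of $I$:
$$E_x=\{\tau:x\in S_\tau\}\quad(x\in X),\qquad E_z=\{\tau:\alpha(\tau)=z,\ \delta(\tau)\in F\}\quad(z\in Z).$$

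*Step 2: Expressing membership as a congruence.* For $e\in I$ and $q\in Q$, the set $E_e$ contains at most one transition with first state $q$. Let $\varphi_e(q)$ be its address, and put $\varphi_e(q)=B$ if there is none. Then $\tau\in E_e$ exactly when $\alpha(\tau)-\varphi_e(q_1)=0$.

This difference has absolute value at most $B<M$, so it vanishes exactly when it is divisible by $M$. Put
$$u_{e,1}(q)=-\varphi_e(q),\qquad u_{e,i}(q)=nm^{i-2}q\quad(2\le i\le k).$$
We obtain
$$\tau\in E_e\iff a+\sum_{i=1}^ku_{e,i}(q_i)\equiv0\pmod M.\tag{1}$$
Let $\hat u_{e,i}$ be the function that (C1) provides for $u_{e,i}$.

*Step 3: The network.* The folding layer has two neurons $(e,j,+)$ and $(e,j,-)$ for each $e\in I$ and $0\le j\le kd$. For a vector $y$ indexed by these neurons, define the linear forms
$$Y_e(y)=\sum_{j=0}^{kd}\big(y_{e,j,+}-y_{e,j,-}\big).$$
Given a label $a$ and vectors $y^1,\dots,y^k$ for the subtrees, put
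$$A_e=a+\sum_{i=1}^k\sum_{x\in X}\hat u_{e,i}(x)\,Y_x(y^i).\tag{2}$$
Neuron $(e,j,\pm)$ outputs
$$\sigma_t\big(A_e-jM\pm\tfrac12\big).$$
The integer $a$ is a linear function of the unit vector $c(a)$. Hence $A_e$ is linear in the input layer, and these are first-order neurons. The forms $Y_e$ and $A_e$ only specify weights and need no neurons of their own.

The output unit computes $\sigma_t\big(\sum_{z\in Z}Y_z(y)-\frac12\big)$.

To encode $nil$, choose any $S\in\mathcal S_0$. Set $y_{x,0,+}=1$ for $x\in S$, and set all other coordinates to 0.

*Step 4: Correctness.* Say that $y$ *represents* $q$ if there is a set $S\in\mathcal S_q$ such that $Y_x(y)=[x\in S]$ for all $x\in X$. We prove by induction that $\tilde g(t)$ represents $\tilde\delta(t)$. This holds for $nil$.

Let $t=a(t_1,\dots,t_k)$, and suppose that $y^i=\tilde g(t_i)$ represents $q_i=\tilde\delta(t_i)$ through the set $S_i$. Write $\tau=(a,q_1,\dots,q_k)$ and $y=\tilde g(t)$. By (2) and (C1),
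$$A_e=a+\sum_{i=1}^k\sum_{x\in S_i}\hat u_{e,i}(x)\equiv a+\sum_{i=1}^ku_{e,i}(q_i)\pmod M.$$
Moreover, $A_e$ is a sum of at most $kd+1$ integers from $\{0,\dots,M-1\}$, so $0\le A_e<(kd+1)M$. By (1),
$$\tau\in E_e\iff A_e\in\{0,M,2M,\dots,kdM\}.$$
Since $A_e$ is an integer, $y_{e,j,+}-y_{e,j,-}=[A_e=jM]$. Summing over $j$ gives
$$Y_e(y)=[\tau\in E_e]\qquad\text{for all }e\in I.$$

For $x\in X$, this says that $Y_x(y)=[x\in S_\tau]$. Thus $y$ represents $\delta(\tau)=\tilde\delta(t)$, which completes the induction. For the addresses, it gives $\sum_{z\in Z}Y_z(y)=[\delta(\tau)\in F]$. The output is therefore 1 exactly when $t$ is accepted. ■

It remains to choose the parameters of the code.

**Theorem 2 (One Folding Layer)** *Let the transfer function be $\sigma_t$ or any sigmoid, and let $B^*=\min(n,m)\,m^{k-1}$. Every DTA with $m$ states, $n$ symbols and rank $k\ge2$ is simulated by a first-order FA with one folding layer and one output unit whose number of neurons is at most*

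a. $B^*\cdot2^{O(\sqrt{\log m\,\log\log m})}$ *in all cases;*

b. $O(B^*\log^{4+2/\varepsilon}m)$ *if $B^*\ge m^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1]$.*

*In particular, $O(B^*\log^6m)$ neurons suffice for $k\ge3$.*

**Proof** Lemma 4 covers the case $n>m$ and all bounded values of $m$. So assume that $n\le m$ and that $m$ is large. Put $B=B^*=nm^{k-1}$ and $\lambda=\log m$. Then $m\le B$ and $\log B\le k\lambda$.

Suppose that $h^v\ge m$ and $P=vh>k\lambda$. Lemmas 3 and 5 then give a FA with
$$N=O\Big(P\lambda^2\big(PB+(2P)^v\,v\log(2P)\big)\Big)\tag{3}$$
neurons.

a. Take $v=\lceil\sqrt{\lambda/\log\lambda}\,\rceil$ and $h=\lceil m^{1/v}\rceil$. Then $\log P=(1+o(1))\sqrt{\lambda\log\lambda}$, so $P>k\lambda$. Since $h\le2m^{1/v}$,
$$(2P)^v\le(4v)^vm\le B\cdot2^{O(\sqrt{\lambda\log\lambda})}.$$
Substitution into (3) proves the claim.

b. Take $h=\lceil\lambda^{1/\varepsilon}\rceil$ and $v=\lceil\lambda/\log h\rceil$. Then $m\le h^v\le hm$ and $v=\Theta(\lambda/\log\lambda)$. For large $m$ we have $P\ge v\lambda>k\lambda$ and $4v\le\lambda\le h^\varepsilon$. Consequently,
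$$(2P)^v=2^{-v}(4v)^vh^v\le2^{-v}(hm)^{1+\varepsilon}\le2^{-v}h^2B.$$
The quantity $2^v$ grows faster than every power of $\lambda$, so $(2P)^v\,v\log(2P)=o(B)$. Since $P=O(\lambda^{1+1/\varepsilon})$, equation (3) gives
$$N=O(BP^2\lambda^2)=O(B\lambda^{4+2/\varepsilon}).$$

For $k\ge3$ we may take $\varepsilon=1$. ■

**Remarks** For $n\le m$, the threshold network has integer weights and half-integer biases of $O(\log m)$ bits. The lines are chosen greedily and the weights are found by interpolation, so the network can be computed from the transition table in polynomial time.

For $k=2$ and fixed $n$, the fully connected network has $m^{2+o(1)}$ weights. The corresponding bounds in [13] are $O(m^4)$ for state splitting and $O(m^3)$ for higher-order connections.

It matters that the primes are distinct. With several codes over the same small field, every digit of $\varphi_e(q_1)$ would have its own unknown multiple of the modulus, and the layer would have to enumerate all combinations of these multiples. Modulo $M$ there is one unknown multiple, with only $kd+1$ possible values.

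## 5 Lower Bounds on the Node Complexity

We use a family of trees due to Hammer (see [13, Lemma 9]). Give every symbol rank $k$, and give the symbol $0$ the additional ranks 0 and 1. Let $t_1$ be the leaf labeled $0$, and put $t_{q+1}=0(t_q)$. For $1\le\nu\le n$, the *test trees* are
$$a(t_{q_1},\dots,t_{q_k}),\qquad 0\le a<\nu,\quad 1\le q_1,\dots,q_k\le m-1.$$
Their number is $T=\nu(m-1)^k$.

**Lemma 6** *For every set of test trees there is an $m$-state DTA that accepts these and rejects the other test trees.*

**Proof** Put $\delta(0,q,0,\dots,0)=q+1$ for $0\le q\le m-2$. Then $\tilde\delta(t_q)=q$ for $1\le q\le m-1$. Since $k\ge2$, the transitions with all $q_i\ge1$ are still unassigned. Take $F=\{1\}$ and send each of them to 1 or 2 as required. Complete $\delta$ arbitrarily. ■

### 5.1 Two Layers in Total

Warren's theorem [18] states that $T\ge W$ real polynomials in $W$ variables, each of degree at most $D$ with $D\ge1$, realize at most $(4\mathrm eDT/W)^W$ sign vectors in $\{-1,+1\}^T$. Hence, if all $2^T$ sign vectors occur,
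$$T\le W\log(4\mathrm eDT).\tag{4}$$
Inequality (4) holds trivially when $T<W$.

**Theorem 3** *Let the transfer function be $\sigma_t$ or $\sigma_c$. For all $m$ and $n$ there is a DTA for which every simulating FA of type $(1,1)$ or $(2,0)$ has $\Omega(B^*/\log m)$ neurons.*

**Proof** Take $\nu=\min(n,m)$. Suppose that every automaton of Lemma 6 is simulated by such a FA with at most $N$ neurons. We may assume $N\le T\le m^{k+1}$.

Fix one of these networks, and pad its first layer to $N$ neurons. The vectors $\tilde g(t_q)$ are now fixed. At the root of a test tree, the activation of first-layer neuron $j$ therefore has the form
$$w_{j,0,a}+\sum_{i=1}^kw_{j,i,q_i}$$
for suitable real numbers $w_{j,0,a}$ and $w_{j,i,q}$.

In both types, the output unit reads this layer directly. Its transfer function $\sigma$ is monotone, so its activation is larger on every accepted test tree than on every rejected one. Adjusting its bias, we obtain reals $\gamma_0,\dots,\gamma_N$ such that
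$$\gamma_0+\sum_{j=1}^N\gamma_j\,\sigma\Big(w_{j,0,a}+\sum_{i=1}^kw_{j,i,q_i}\Big)\tag{5}$$
is positive on the accepted test trees and negative on the others.

We may assume $\sigma=\sigma_c$ in (5). Indeed, for $\sigma_t$ we can raise the $w_{j,0,a}$ slightly so that no argument is zero, and then multiply all the $w$'s by a large constant. After this, replacing $\sigma_t$ by $\sigma_c$ preserves the finitely many signs.

Substitute $\omega_{j,i,x}=\exp(-w_{j,i,x})$. Expression (5) becomes
$$\gamma_0+\sum_{j=1}^N\frac{\gamma_j}{1+\omega_{j,0,a}\prod_{i=1}^k\omega_{j,i,q_i}}.$$
Multiplication by the positive denominators gives one polynomial for each test tree. These polynomials do not depend on the network, which only determines the point at which they are evaluated. They have degree at most $D=(k+1)N+1$, and the number of variables is
$$W=N\big(\nu+k(m-1)+1\big)+1\le(k+1)mN.$$
By Lemma 6 they realize all sign vectors. Now (4) yields $\nu(m-1)^k=O(mN\log m)$, as claimed. ■

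### 5.2 Arbitrary Depth

**Theorem 4** *Let $\nu=\min(n,m^k)$. There is a DTA for which every simulating threshold FA, of any type, has $\Omega(\sqrt{\nu m^k}/\log m)$ neurons.*

**Proof** Suppose that $N$ neurons suffice for all automata of Lemma 6. We may assume $N\le\sqrt T$. List the neurons layer by layer, with the output unit last, adding dummy neurons if necessary.

At the root of a test tree, each neuron is a threshold function of the earlier neurons and of the indicator variables for $a,q_1,\dots,q_k$. It thus has at most $\Delta=N+\nu+km$ arguments. Since $\nu\le m^k$ and $k\ge2$, we have $\Delta=O(\sqrt T)$.

On any $T$ points of $\mathbb R^\Delta$ there are at most $2\sum_{i=0}^{\Delta}\binom{T-1}{i}\le2T^\Delta$ threshold functions [6]. Choosing the values of the neurons on the test trees one neuron at a time, we obtain
$$2^T\le(2T^\Delta)^N.$$
Since $\log T=O(\log m)$, it follows that $N=\Omega(\sqrt T/\log m)$. ■

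Theorems 1–4 combine as follows.

**Corollary 1** *For $\sigma_t$ and $\sigma_c$, the worst-case node complexity of type $(1,1)$ is $\min(n,m)\,m^{k-1+o(1)}$. For threshold networks over a fixed alphabet:*

a. *if $k=2$, type $(1,1)$ attains the exponent 1, which is optimal among all types;*

b. *if $k\ge3$, a second folding layer lowers the exponent from $k-1$ to $k/2$, and further layers do not lower it.*

## 6 Related Work

**Tree automata.** Sperduti [17] gave the first one-layered simulation of tree automata. Küchler [13, Theorem 8] obtained an exact simulation for general sigmoids by state splitting. Theorem 2 keeps his architecture, label code and mode of processing. It is also a form of state splitting, since a state has many representations, but these representations share their neurons. Carrasco and Forcada [5] studied stable sigmoid encodings of tree automata.

The closest results on node complexity are those of Gori, Küchler and Sperduti [7], for automata with outputs. They obtain $O(nm^k)$ neurons with two layers and $O(\log(nm)\sqrt{nm^k})$ with three. With four layers they obtain
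$$O\left(\sqrt{\frac{nm^k\log(nm)}{\log n+k\log m}}\right),$$
together with a matching lower bound in their model. Theorem 1b uses the familiar division of the variables into two groups (Siu et al. [16]) and absorbs the final disjunctions into the next step. Theorem 4 is a standard counting argument in the manner of [1, 10, 13]. It is slightly weaker numerically than [13, Theorem 13], but it does not restrict the state representation to about $\log m$ units.

**Word automata.** For binary words, Alon et al. [1] gave a construction with $O(m^{3/4})$ neurons. Horne and Hush [10] and Indyk [11] reached $O(\sqrt m)$. On words, a slow lookup can be overlapped with the reading of a few buffered symbols. On trees, postponing $j$ levels leaves up to $k^j$ states pending, so this device does not carry over directly.

**Techniques.** Batch codes and their construction from lines in Reed–Muller codes are due to Ishai et al. [12]. The potential in Lemma 2b is a pessimistic estimator in the sense of Raghavan [14]. Chinese remaindering is a classical tool for shallow circuits [4], as is the detection of an exact value by two threshold gates [8]. The exponential substitution in Theorem 3 follows Bartlett and Williamson [3].

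For $k=2$ and a fixed label, the sets $E_e$ are blocky matrices [2]. Known decompositions of a Boolean matrix with $K$ ones use roughly $\sqrt K$ blocky matrices [9]. Applied to each target state separately, they lead to roughly $m^{3/2}$ neurons. The new step here is to let different target states share these matrices through a batch code, and to combine the code over several primes so that one layer both reads and regenerates the representation.

## 7 Conclusions

Table 1 compares the bounds for $n\le m$. In its first three rows, the new upper and lower bounds hold for all $n$ when $n$ is replaced by $\min(n,m)$.

| Type $(r,s)$ | Bound in [13] | Upper bound | Lower bound |
|---|---|---|---|
| $(1,1)$, $k=2$ | $O(nm^2)$ | $nm\,2^{O(\sqrt{\log m\log\log m})}$ | $\Omega(nm/\log m)$ |
| $(1,1)$, $k\ge3$ | $O(nm^k)$ | $O(nm^{k-1}\log^6m)$ | $\Omega(nm^{k-1}/\log m)$ |
| $(2,0)$ | $O(nm^k)$ | $O(nm^{k-1}\log m)$ | $\Omega(nm^{k-1}/\log m)$ |
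| $(2,1)$ | $O(nm^k)$ | $O(\sqrt{nm^k\log m})$ | $\Omega(\sqrt{nm^k}/\log m)$ |

Table 1: Numbers of neurons. The upper bounds hold for $\sigma_t$ and all sigmoids. The first three lower bounds hold for $\sigma_t$ and $\sigma_c$, and the last for $\sigma_t$.

The exponent of the minimal first-order architecture is thus settled. The lower-order factors remain open, including whether a polylogarithmic overhead suffices for $k=2$ and fixed $n$. Because of these factors, the batch code construction improves on state splitting only for large automata. It is also open whether, for $k\ge3$, a deep transformation part can lower the exponent when the folding part has a single layer.

## References

[1] N. Alon, A. K. Dewdney, T. J. Ott. Efficient simulation of finite automata by neural nets. *Journal of the ACM* 38, 1991.

[2] D. Avraham, A. Yehudayoff. On blocky ranks of matrices. *Computational Complexity* 33, 2024.

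[3] P. L. Bartlett, R. C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8, 1996.

[4] P. W. Beame, S. A. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM Journal on Computing* 15, 1986.

[5] R. C. Carrasco, M. L. Forcada. Simple strategies to encode tree automata in sigmoid recursive neural networks. *IEEE Transactions on Knowledge and Data Engineering* 13, 2001.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 1965.

[7] M. Gori, A. Küchler, A. Sperduti. On the implementation of frontier-to-root tree automata in recursive neural networks. *IEEE Transactions on Neural Networks* 10(6):1305–1314, 1999.

[8] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences* 46, 1993.

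[9] L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, A. Shraibman. Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503, 2026.

[10] B. G. Horne, D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks* 9, 1996.

[11] P. Indyk. Optimal simulation of automata by neural nets. *Proceedings of STACS*, 1995.

[12] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. *Proceedings of STOC*, 262–271, 2004.

[13] A. Küchler. On the correspondence between neural folding architectures and tree automata. Ulmer Informatik-Berichte 98-06, Universität Ulm, 1998.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37, 1988.

[15] J. Šíma. Analog stable simulation of discrete neural networks. *Neural Network World* 7:679–686, 1997.

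[16] K.-Y. Siu, V. Roychowdhury, T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Transactions on Computers* 40, 1991.

[17] A. Sperduti. On the computational power of recurrent neural networks for structures. *Neural Networks* 10, 1997.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.
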